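```latex
\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\sgn}{sign}

\title{A necessary bidual condition for the maximal monotonicity of bifunctions on separable convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Consider the monotone bifunctions on a closed convex subset $C$ of a Banach space $X$ which vanish on the diagonal, are upper hemicontinuous in the first variable, and are convex and lower semicontinuous in the second. Bo\c t and Grad proved that they are all maximal monotone when $\sqri(C)\neq\emptyset$. We give a limit to any weakening of this condition. Let $E(C)$ be the convex cone generated in $X^{**}$ by $X$ and the weak$^*$ closure of $C$. If $C$ is separable and $E(C)$ is not a linear subspace, one of these bifunctions has an operator with empty graph, whose $\eps$-enlargements escape to infinity faster than any prescribed rate. If $E(C)$ is a linear subspace, all of them are maximal in an approximate sense, with bounds polynomial in $1/\eps$, functionals being measured on a bounded part of $C$. Exact maximality does not follow: the graph can be empty even when $X^{**}$ is separable, $C-C=X$ and $E(C)=X^{**}$.

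\section{Introduction and preliminaries}

A monotone bifunction satisfying the usual hypotheses of equilibrium theory \cite{BO} on a closed convex set $C$ is maximal monotone in two standard situations. One is that the Banach space $X$ is reflexive (Hadjisavvas and Khatibzadeh \cite{HK}). The other is that $\sqri(C)\neq\emptyset$ (Bo\c t and Grad \cite[Theorem 9]{BG}, using the criterion of Marques Alves and Svaiter \cite{MS}). Related results can be found in \cite{IU,IS}. Neither situation covers, for instance, the positive cone of $c_0$, which does satisfy the weaker condition $0\in\sqri(C-C)$ used in \cite[Proposition 18]{BG}.

Pathological monotone operators in nonreflexive spaces go back to Gossez \cite{GO}, see also \cite{BB}. Recently Yang \cite{YA} disproved Rockafellar's sum conjecture, and Bo\c t \cite{BT} gave another counterexample. These works build particular operators. We ask instead on which \emph{prescribed} sets $C$ the conclusion of \cite[Theorem 9]{BG} can hold.

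We attach to $C$ a convex cone $E(C)\subseteq X^{**}$, which is a linear subspace in both standard situations. In Section 2 we prove that for separable $C$ this property is necessary, even for the operators to have nonempty graphs. In Section 3 we prove that it implies an approximate form of maximality with polynomial bounds, and for separable $C$ is equivalent to it. In Section 4 we show that it does not imply exact maximality, even when $E(C)=X^{**}$.

Our examples are nonlinear versions of Wald's game of naming the larger integer \cite{WA}, whose matrix is also that of Gossez's operator. The space in Section 4 comes from the James--Lindenstrauss construction \cite{LI,BE}. The idea of reducing step by step the gap between a convex function and the duality product, used in Section 3, appears in \cite{MB}. There the conjugate is assumed to majorize the duality product on all of $X^*\times X^{**}$, which is not available here.

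\subsection{Elements of convex analysis}

Throughout, $X$ is a nontrivial real Banach space, viewed as a subspace of $X^{**}$, and $B_X$ is its closed unit ball. We write $c(x,x^*)=\ip{x^*}{x}$, and $\delta_U$ for the indicator function of a set $U$. The convex hull of a function $f$ is $\co f$, and $\overline{\co} f$ is the lower semicontinuous hull of $\co f$. For convex $U$, $\sqri(U)$ consists of the points $x\in U$ for which $\cone(U-x)$ is a closed linear subspace. The weak$^*$ closure in $X^{**}$ of $U\subseteq X$ is denoted by $\widetilde U$.

Let $C\subseteq X$ be nonempty, closed and convex. Then $\widetilde C\cap X=C$. We set
$$E(C)=\cone\big(\widetilde C-X\big).$$
This convex cone contains $X$ and does not change when $C$ is translated. For $\bar x\in C$ and $r>0$ one has
\begin{equation}\label{local}
\big(C\cap(\bar x+rB_X)\big)^{\sim}=\widetilde C\cap(\bar x+rB_{X^{**}}),
\end{equation}
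because the support function of $C\cap(\bar x+rB_X)$ is the infimal convolution of those of the two sets. Unless otherwise stated, we translate $C$ so that $0\in C$, and put
$$C_1=C\cap B_X,\qquad |x^*|_C=\sup_{y\in C_1}|\ip{x^*}{y}|\leq\|x^*\|.$$

We use the subdifferential sum rule for two proper convex functions one of which is continuous, and the following two results (cf. \cite{ZZ}).

\emph{The Robinson--Ursescu theorem.} If $U,V$ are closed convex subsets of a Banach space and $\cone(U-V)$ is the whole space, then $U-V$ is a neighborhood of $0$.

\emph{Ekeland's principle.} Let $\Psi\geq0$ be lower semicontinuous on a complete metric space with distance $d$, and finite at $a$. Then there is a point $b$ which minimizes $\Psi+d(\cdot,b)$ and satisfies $\Psi(b)+d(a,b)\leq\Psi(a)$.

\begin{remark}\label{closed}
If $X$ is reflexive, then $E(C)=X$. Suppose next that $0\in\sqri(C-C)$ and let $Y=\cone(C-C)$. By Baire's theorem the closure of $C_1-C_1$ contains a ball of $Y$, so $E(C)$ spans $X+Y^{\perp\perp}$. This subspace is closed, being the preimage of $X/Y$ under the canonical map $X^{**}\to(X/Y)^{**}$. So in this case $E(C)$ is closed as soon as it is a linear subspace. If $\sqri(C)\neq\emptyset$, then $C$ itself contains a ball of $Y$, and $E(C)=X+Y^{\perp\perp}$.
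\end{remark}

\subsection{Monotone bifunctions}

We call $F:C\times C\to\R$ \emph{admissible} if, for all $x,y\in C$,
\begin{enumerate}
\item[(a)] $F(x,x)=0$ and $F(x,y)+F(y,x)\leq0$;
\item[(b)] $F(x,\cdot)$ is convex and lower semicontinuous;
\item[(c)] $F(\cdot,y)$ is upper hemicontinuous, that is, upper semicontinuous on segments.
\end{enumerate}
We call $F$ \emph{skew} if $F(x,y)=-F(y,x)$. A skew bifunction satisfying (b) is admissible, and it is concave and upper semicontinuous in its first variable.

The monotone operator $A^F$ of an admissible $F$ has the graph
$$\gr A^F=\{(x,x^*)\in C\times X^*: F(x,y)\geq\ip{x^*}{y-x}\ \forall y\in C\}.$$
One calls $F$ \emph{maximal monotone} if $A^F$ is, that is, if for every $(z,z^*)\notin\gr A^F$ there is $(x,x^*)\in\gr A^F$ with $\ip{x^*-z^*}{x-z}<0$. As in \cite{BG}, let
$$h_F(x,x^*)=\sup_{y\in C}\{\ip{x^*}{y}-F(x,y)\},\qquad g_F(x,x^*)=\sup_{y\in C}\{\ip{x^*}{y}+F(y,x)\}$$
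for $x\in C$, both functions being $+\infty$ for $x\notin C$. Since $g_F$ is convex and lower semicontinuous, $h_F\geq\overline{\co} h_F\geq g_F\geq c$. For $\eps>0$ we consider the enlargement
$$A^F_\eps(x)=\{x^*\in X^*:\overline{\co} h_F(x,x^*)\leq\ip{x^*}{x}+\eps\}\supseteq A^F(x).$$
If $F$ is skew, then $h_F=g_F$. In that case, for $x\in C$,
\begin{equation}\label{enl}
x^*\in A^F_\eps(x)\iff F(x,y)\geq\ip{x^*}{y-x}-\eps\quad\forall y\in C.
\end{equation}

\section{A necessary condition for maximality}

In this section $C$ is separable. We begin with a bounded bifunction which, from every point, drops by a fixed amount over a short step.

\begin{lemma}\label{drop}
Let $C$ be separable, let $E(C)$ not be a linear subspace, and let $t\in(0,1)$. There is a skew admissible bifunction $G$ on $C$, with $|G|\leq1$, such that for every $x\in C$ some $w\in C_1$ satisfies
$$G\big(x,x+t(w-x)\big)\leq-\tfrac12.$$
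\end{lemma}

\begin{proof}
There is $k\in\widetilde C$ with $-k\notin E(C)$. As $0\in C$, we may take $\|k\|\leq1$, and then $k\in\widetilde{C_1}$ by \eqref{local}.

Let $x\in C$. The point $x-(t/8)k$ is not in $\widetilde C$, so there is $u^*\in X^*$ with
$$\sigma:=\sup_{y\in C}\ip{u^*}{y}<\ip{u^*}{x}-\tfrac t8\ip{u^*}{k}.$$
This forces $\ip{u^*}{k}<0$, and we normalize $\ip{u^*}{k}=-2/t$. Since $\sigma\geq0$, the affine function $a=1+u^*-\sigma$ satisfies
$$a\leq1\text{ on }C,\qquad a(x)>\tfrac34,\qquad a(k)\leq1-\tfrac2t.$$
The set $C$ is Lindel\"of, so there is a sequence $(a_n)$ of such functions for which the open sets $\{a_n>3/4\}$ cover $C$. Define on $C$
$$p_0=0,\qquad p_n=\max\{0,a_1,\dots,a_n\},\qquad p=\sup_np_n.$$
These functions are convex and lower semicontinuous, with values in $[0,1]$. Put
$$G(x,y)=\sum_{n\geq1}\big(p_n(x)-p_{n-1}(x)\big)\big(p_n(y)+p_{n-1}(y)\big)+\big(1-p(x)\big)p(y)-p(x).$$
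The coefficients of the functions of $y$ are nonnegative, so $G(x,\cdot)$ is convex and lower semicontinuous. The sum of the series for $G(x,y)$ and $G(y,x)$ telescopes to $2p(x)p(y)$, hence $G$ is skew. As $G\geq-1$, we get $|G|\leq1$.

Given $x\in C$, choose $n$ with $a_n(x)>3/4$. Since $k\in\widetilde{C_1}$, there is $w\in C_1$ with $a_i(w)<1-1/t$ for $i\leq n$. At $y=(1-t)x+tw$ we have $a_i(y)\leq0$, and thus $p_i(y)=0$, for all $i\leq n$. Consequently
$$G(x,y)\leq2\big(p(x)-p_n(x)\big)+1-2p(x)=1-2p_n(x)\leq-\tfrac12,$$
as required.
\end{proof}

We can now give the lower bound.

\begin{theorem}\label{nec}
Let $C$ be separable, let $E(C)$ not be a linear subspace, and let $\rho:(0,1)\to(0,+\infty)$ be nonincreasing. There is a skew admissible bifunction $F$ on $C$, with $|F|\leq1$, such that $\gr A^F=\emptyset$ and
$$\|x\|+|x^*|_C>\rho(\eps)\qquad\text{whenever }0<\eps\leq\tfrac18\text{ and }x^*\in A^F_\eps(x).$$
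\end{theorem}

\begin{proof}
For $j\geq1$ let $\rho_j=\max\{j,\rho(2^{-j-3})\}$, and choose $t_j\in(0,1)$ with
$$2^{-j-2}/t_j-1>(2+\rho_j)\rho_j.$$
Let $G_j$ be given by Lemma \ref{drop} for $t=t_j$. The series $F=\sum_{j\geq1}2^{-j}G_j$ converges uniformly, so $F$ is skew and admissible, and $|F|\leq1$.

Let $x^*\in A^F_\eps(x)$ with $2^{-j-3}<\eps\leq2^{-j-2}$. Take $w\in C_1$ such that $y=x+t_j(w-x)$ satisfies $G_j(x,y)\leq-1/2$. For $i\neq j$ convexity gives $G_i(x,y)\leq t_jG_i(x,w)\leq t_j$. By \eqref{enl},
$$t_j\ip{x^*}{w-x}\leq F(x,y)+\eps\leq-2^{-j-2}+t_j.$$
Since $x\in(1+\|x\|)C_1$, it follows that
$$(2+\|x\|)|x^*|_C\geq\ip{x^*}{x-w}>(2+\rho_j)\rho_j.$$
Hence $\|x\|+|x^*|_C>\rho_j\geq\rho(\eps)$. A pair in $\gr A^F$ would satisfy $\|x\|+|x^*|_C>j$ for all $j$, so there is none.
\end{proof}

\begin{remark}
This $F$ satisfies all hypotheses of \cite[Theorems 7 and 9]{BG} except $\sqri(C)\neq\emptyset$. So any condition on a separable set that replaces this one, in either theorem, must force $E(C)$ to be a linear subspace. The same limit applies to the criterion in \cite{MS}. Indeed, $h_F$ is convex and lower semicontinuous, its domain projects onto $C$, and $h_F^*(x^*,x)=h_F(x,x^*)>c(x,x^*)$ on all of $X\times X^*$.
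\end{remark}

For positive cones the condition has an order-theoretic meaning.

\begin{corollary}
Let $X$ be a separable Banach lattice. If all admissible bifunctions on $X_+$ are maximal monotone, then every element of $X^{**}$ is majorized by an element of $X$. When the norm is order continuous, they are all maximal monotone if and only if $X$ is reflexive.
\end{corollary}

\begin{proof}
Here $E(X_+)=X^{**}_+-X$. If this is a linear subspace, it equals $X^{**}$, which gives the first assertion. When the norm is order continuous, $X$ is an ideal of $X^{**}$, so majorization yields $X=X^{**}$. The converse is the theorem of \cite{HK} recalled in Section 1.
\end{proof}

\section{Approximate maximality}

We now show that the behavior in Theorem \ref{nec} cannot occur when $E(C)$ is a linear subspace. Separability is not needed for this. Note that a maximal monotone $F$ satisfies the conclusion below with $p=0$.

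\begin{theorem}\label{poly}
Let $E(C)$ be a linear subspace, let $F$ be admissible on $C$, and let $(z,z^*)\notin\gr A^F$. There are $\gamma,M,p>0$ such that for every $\eps\in(0,1)$ there exist $x\in C$ and $x^*\in A^F_\eps(x)$ with
$$\ip{x^*-z^*}{x-z}\leq-\gamma,\qquad\|x\|\leq M,\qquad|x^*|_C\leq M\eps^{-p}.$$
If $E(C)$ is moreover norm closed, $|x^*|_C$ can be replaced by $\|x^*\|$.
\end{theorem}

\begin{proof}
\emph{Step 1: the spaces.} If $E(C)$ is closed, let $S=B_X$. Otherwise let $S$ be the closed absolutely convex hull of $(1+\|z\|)^{-1}(C_1\cup\{z\})$. It is enough to prove the estimate for the seminorm $|x^*|=\sup_{y\in S}\ip{x^*}{y}\leq\|x^*\|$.

Keeping $S$, replace $C$ by $C-z$ and $F$ by $(x,y)\mapsto F(x+z,y+z)-\ip{z^*}{y-x}$. This translates the graphs of $A^F$ and $A^F_\eps$ by $-(z,z^*)$, so we may assume $(z,z^*)=(0,0)$. Now $C$ need not contain $0$, but each bounded subset of $C$ lies in a multiple of $S$.

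Let $Z$ be the completion of $(X^*,|\cdot|)$ modulo the kernel of the seminorm. By the bipolar theorem, $Z^*$ is the linear subspace of $X^{**}$ with unit ball $\widetilde S$. We denote its norm by $|\cdot|$ too, and it majorizes $\|\cdot\|$. By \eqref{local}, bounded subsets of $\widetilde C$ are bounded in $Z^*$. Moreover,
$$E_0=E(C)\cap Z^*$$
is a closed linear subspace of $Z^*$. This is clear when $E(C)$ is closed, and in the other case $\widetilde S\subseteq E(C)$, so that $E_0=Z^*$.

Each element of $Z$ is a limit of elements of $X^*$, uniformly on bounded subsets of $C$. Hence $c$ extends continuously to $C\times Z$. The value $h_F(x,x^*)$ depends only on $x$ and the class of $x^*$ in $Z$. We extend $h_F$ by $+\infty$ to $X\times Z$ and let $h$ be the lower semicontinuous hull of $\co h_F$ in this space. Then $\dom h\subseteq C\times Z$ and $c\leq h\leq h_F$ on $C\times Z$.

\emph{Step 2: an estimate in the bidual.} For $(u,u^*)\in\widetilde C\times Z$ put
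$$g(u,u^*)=\sup_{y\in C}\big\{\ip{u^*}{y}+(F(y,\cdot)+\delta_C)^{**}(u)\big\},\qquad\Delta(u,u^*)=g(u,u^*)-\ip{u^*}{u}.$$
The function $g$ is convex, and taking $y=u$ shows that $\Delta\geq0$ on $C\times Z$. We claim that there is $L>0$ such that, for all $d>0$,
\begin{equation}\label{defect}
\Delta(u,u^*)\geq-Ld(1+|u|)(1+|u^*|)\qquad\forall u\in\widetilde C\cap(X+d\widetilde S),\ \forall u^*\in Z.
\end{equation}

For $n\in\N$ consider the set of those $x\in C$ for which $g_F(x,w^*)\leq n$ for some $w^*\in nB_{X^*}$. It is closed, by (b) and weak$^*$ compactness. These sets cover $C$, because $g_F\leq h_F$ and each $F(x,\cdot)$ has a continuous affine minorant. By Baire's theorem one of them contains $C\cap(\bar x+r_0B_X)$ for some $\bar x\in C$ and $r_0>0$. Let $K=\widetilde C\cap(\bar x+r_0B_{X^{**}})$. Using \eqref{local} and passing to weak$^*$ limits, we find for each $k\in K$ some $w^*\in nB_{X^*}$ with $g(k,w^*)\leq n$.

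The sets $K$ and $X\cap Z^*$ are closed and convex in $E_0$, and their difference generates the cone $E_0$. By the Robinson--Ursescu theorem there is $r>0$ such that $E_0\cap r\widetilde S\subseteq K-X$.

Now let $u=x+e\in\widetilde C$, with $x\in X$ and $|e|\leq d$. Then $e\in E_0$, so there is $k\in K$ with $k+(r/d)e\in X$. Take $w^*$ for this $k$, and let $t=d/(d+r)$. The point $(1-t)u+tk$ lies in $\widetilde C\cap X=C$. By the convexity of $g$,
\begin{align*}
0&\leq\Delta\big((1-t)u+tk,(1-t)u^*+tw^*\big)\\
&\leq(1-t)\Delta(u,u^*)+t\Delta(k,w^*)+t(1-t)\ip{u^*-w^*}{u-k}.
\end{align*}
Here $t\leq t/(1-t)=d/r$, while $|k|$, $|w^*|$ and $\Delta(k,w^*)$ have upper bounds independent of $u$ and $d$. This proves \eqref{defect}.

\emph{Step 3: a starting point.} There are $x_0\in C$ and $\gamma\in(0,1]$ such that for every $\delta>0$ some $x_0^*\in X^*$ satisfies
\begin{equation}\label{start}
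h_F(x_0,x_0^*)\leq\min\{\ip{x_0^*}{x_0}+\delta,\,-2\gamma\}.
\end{equation}
The first bound says that $x_0^*$ is a $\delta$-subgradient of $F(x_0,\cdot)+\delta_C$ at $x_0$. Such functionals exist by (b).

If $0\in C$, there is $y\in C$ with $F(0,y)<0$. By (c), $F(x_0,y)<0$ for some $x_0=ty$ with $t\in(0,1)$. Each $\delta$-subgradient satisfies $\ip{x_0^*}{x_0}\leq\frac t{1-t}(F(x_0,y)+\delta)$. This gives \eqref{start}, with a fixed $\gamma$, for small $\delta$, and hence for all $\delta$.

If $0\notin C$, the maximal monotonicity of $\partial\delta_C$ gives $x_0\in C$ and $v^*\in\partial\delta_C(x_0)$ with $\ip{v^*}{x_0}<0$. It suffices to add a large multiple of $v^*$ to a $\delta$-subgradient.

\emph{Step 4: the iteration.} Let $R$ be a bound for $|x|$ on $C\cap(x_0+B_X)$, and put
$$\Lambda=1+2L(R+2),\qquad\lambda=\Big(\frac{\Lambda+1/2}{\Lambda+1}\Big)^{1/3},\qquad\theta=\min\Big\{\gamma(1-\lambda),\frac1{4(3+R)}\Big\}.$$
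For $j\geq0$ let $\delta_j=(\theta\lambda^j)^3$ and $s_j=\theta\sum_{0\leq i<j}\lambda^i<\gamma$. We construct $(x_j,x_j^*)\in C\times Z$ with
\begin{equation}\label{ind}
\begin{gathered}
(h-c)(x_j,x_j^*)\leq\delta_j,\qquad h(x_j,x_j^*)\leq-2\gamma+s_j,\\
\|x_j-x_0\|\leq s_j,\qquad1+|x_j^*|\leq(1+4\Lambda)^j(1+|x_0^*|).
\end{gathered}
\end{equation}
For $j=0$ use \eqref{start}. Given $(x_j,x_j^*)$, write
$$\delta=\delta_j,\qquad\kappa=(\theta\lambda^j)^2,\qquad\alpha=-2\gamma+s_j,\qquad\beta=\frac{\delta}{4\Lambda(1+|x_j^*|)},$$
and let $\Phi=h+\kappa\max\{h-\alpha,0\}$. Apply Ekeland's principle to $\Phi-c$ on $C\times Z$, starting from $(x_j,x_j^*)$, with the distance given by $\kappa\|\cdot\|+\beta|\cdot|$. We obtain a point $(x,x^*)$ for which, with $D=(h-c)(x,x^*)$,
\begin{equation}\label{eke}
D+\k\kappa\max\{h(x,x^*)-\alpha,0\}+\kappa\|x-x_j\|+\beta|x^*-x_j^*|\leq\delta.
\end{equation}
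As $\delta/\kappa=\theta\lambda^j$, this point satisfies the last three conditions in \eqref{ind} for $j+1$. It remains to prove $D\leq\lambda^3\delta$.

Differentiating $c$ along segments in the minimality assertion, we see that $(x,x^*)$ minimizes on $\dom h$ the convex function
$$(y,y^*)\m\mapsto\Phi(y,y^*)-\ip{x^*}{y}-\ip{y^*}{x}+\kappa\|y-x\|+\beta|y^*-x^*|.$$
By the sum rule there are $e^*\in\kappa B_{X^*}$ and $e\in\beta\widetilde S$ such that it minimizes $\Phi(y,y^*)-\ip{x^*+e^*}{y}-\ip{y^*}{x+e}$. Now $\Phi$ is the maximum of $h$ and $(1+\kappa)h-\kappa\alpha$. The multiplier rule for a maximum of two convex functions gives $\tau\in[0,\kappa]$, with $\tau=0$ if $h(x,x^*)<\alpha$, such that $(x,x^*)$ minimizes $h(y,y^*)-\ip{u^*}{y}-\ip{y^*}{u}$, where
$$u=(1-\tau)(x+e),\qquad u^*=(1-\tau)(x^*+e^*).$$
Since $h\leq h_F$, maximizing over $y^*\in X^*$ yields
$$\ip{u^*}{y}+(F(y,\cdot)+\delta_C)^{**}(u)\leq\ip{u^*}{x}+\ip{x^*}{u}-h(x,x^*)\qquad\forall y\in C.$$
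These biconjugates have their domains in $\widetilde C$. Thus $u\in\widetilde C$ and
\begin{align*}
D+\Delta(u,u^*)&\leq-\ip{u^*-x^*}{u-x}\\
&\leq-\tau^2\ip{x^*}{x}+\kappa^2R+\kappa\beta(1+|x^*|).
\end{align*}
If $\tau>0$, then $\ip{x^*}{x}\geq\alpha-D\geq-3$. Furthermore, $(3+R)\kappa^2\leq\delta/4$, $|u|\leq R+1$ and $|u^*|\leq|x^*|+1$. Using \eqref{defect} with $d=\beta$, and then \eqref{eke}, we get
$$D\leq\frac\delta4+\Lambda\beta(1+|x^*|)\leq\frac\delta2+\Lambda\beta|x^*-x_j^*|\leq\frac\delta2+\Lambda(\delta-D).$$
Hence $D\leq\lambda^3\delta$, and the induction is complete.

Given $\eps$, take the least $j$ with $\delta_j<\eps$. By \eqref{ind}, $|x_j^*|=O(\eps^{-p})$ with $p=\log(1+4\Lambda)/\log(\lambda^{-3})$, and $\ip{x_j^*}{x_j}<-\gamma$. By the definition of $h$, there are pairs in $C\times X^*$ arbitrarily close to $(x_j,x_j^*)$ at which $\co h_F<c+\eps$ and $c<-\gamma$. They have the required properties.
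\end{proof}

Together with Theorem \ref{nec}, this gives a dichotomy: on a separable set, either every admissible bifunction obeys a polynomial bound, or no rate holds at all.

\begin{theorem}\label{iff}
For a separable, nonempty, closed and convex set $C$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $E(C)$ is a linear subspace;
\item[(ii)] the first conclusion of Theorem \ref{poly} holds for every admissible $F$ on $C$ and every $(z,z^*)\notin\gr A^F$;
\item[(iii)] there is a nonincreasing $\rho:(0,1)\to(0,+\infty)$ such that every bounded skew admissible $F$ on $C$ has, for all sufficiently small $\eps$, a pair $(x,x^*)\in\gr A^F_\eps$ with $\|x\|+|x^*|_C\leq\rho(\eps)$.
\end{enumerate}
If $0\in\sqri(C-C)$, they are also equivalent to the Attouch--Brezis condition $0\in\sqri(\widetilde C-X)$, and $|x^*|_C$ can be replaced by $\|x^*\|$.
\end{theorem}

\begin{proof}
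Theorem \ref{poly} gives (i)$\Rightarrow$(ii). For (ii)$\Rightarrow$(iii) take $\rho(\eps)=\exp(1/\eps)$, and (iii)$\Rightarrow$(i) follows from Theorem \ref{nec}. The last assertion follows in the same way, using Remark \ref{closed} and the second part of Theorem \ref{poly}.
\end{proof}

\section{The condition is not sufficient}

We now show that the enlargements cannot be removed from Theorem \ref{poly}. We first need a bifunction defined on the whole of $c_0$. For $a\in c_0$ write $m(a)=\sup_na_n\geq0$.

\begin{lemma}\label{game}
There is a skew Lipschitz function $H:c_0\times c_0\to\R$, convex in its second variable, such that
\begin{enumerate}
\item[(i)] $|H(a,b)-m(b)+m(a)|\leq1$ for all $a,b\in c_0$;
\item[(ii)] if $b_i\leq\max\{a_i,-2\}-1$ for all $i\leq n$, then $H(a,b)\leq-\frac12+|a_n|+\sup_{i>n}b_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu,\nu$ range over the finitely supported probability vectors on $\N$, and let $e_i$ be the unit vectors. Put
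$$\omega(\mu,\nu)=\sum_{i,j}\sgn(j-i)\mu_i\nu_j,\qquad\ell(\mu,\nu)=\ip{\mu}{b}-\ip{\nu}{a}+\omega(\mu,\nu),$$
and $V(a,b)=\sup_\mu\inf_\nu\ell(\mu,\nu)$. The function $V$ is Lipschitz, convex in $b$, and differs from $m(b)-m(a)$ by at most $1$. It is concave in $a$, because the inner infimum is jointly concave in $(a,\mu)$. Hence $H(a,b)=\frac12(V(a,b)-V(b,a))$ has all the stated properties except possibly (ii). Since $\omega$ is skew,
$$V(a,b)\leq\inf_\nu\sup_\mu\ell(\mu,\nu)=-V(b,a),$$
so $H(a,b)\leq\sup_i\ell(e_i,\nu)$ for every $\nu$.

Let $a,b,n$ be as in (ii). The minimax theorem for the skew matrix $(a_i-a_j+\sgn(j-i))_{i,j\leq n}$ gives $\nu$, supported in $\{1,\dots,n\}$, with
$$a_i+\omega(e_i,\nu)\leq\ip{\nu}{a}\qquad\forall i\leq n.$$
With $q=\max\{0,a_1,\dots,a_n\}$, this implies $\ip{\nu}{a}\geq q-|a_n|-1$. Let $s=1/(2+2q)$ and $\nu'=(1-s)\nu+se_n$. Then
$$\ip{\nu'}{a}\geq(1-s)(q-1)-|a_n|\geq-\tfrac12-|a_n|.$$
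For $i>n$ we have $\omega(e_i,\nu')=-1$, so $\ell(e_i,\nu')\leq b_i-\frac12+|a_n|$. For $i\leq n$ with $b_i\leq-3$ we get $\ell(e_i,\nu')\leq-\frac32+|a_n|$. For the other $i\leq n$ we have $b_i\leq a_i-1$, whence
$$\ell(e_i,\nu')\leq s(a_i+1)-1-sa_n\leq-\tfrac12+|a_n|.$$
As $\sup_{i>n}b_i\geq0$, this proves (ii).
\end{proof}

\begin{theorem}\label{insuff}
There exist a Banach space $X$ with separable bidual, a closed convex set $C\subseteq X$ with $C-C=X$ and $E(C)=X^{**}$, and a skew admissible bifunction $F$ on $C$ with $\gr A^F=\emptyset$.
\end{theorem}

\begin{proof}
\emph{The space.} We use the $J$-sum \cite{BE} of the spaces $\ell^1_n$. Let $\widehat X$ consist of the sequences $x=(x_n)_{n\geq0}$ of vectors $x_n\in\ell^1$, with $x_n(j)=0$ for $j>n$, such that
$$\|x\|=\sup_{0\leq n_0<\dots<n_l}\Big(\sum_{i=1}^l\|x_{n_i}-x_{n_{i-1}}\|_1^2\Big)^{1/2}<+\infty.$$
The same supremum restricted to $n_0\geq N$ tends to $0$ as $N\to\infty$. In particular, $(x_n)$ converges in $\ell^1$. Let $X$ be the closed subspace on which the limit is $0$. The truncations $P_Nx=(x_0,\dots,x_N,0,\dots)$ define a finite-dimensional decomposition of $X$.

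Blocks $y^1,\dots,y^l$ separated by zero terms satisfy $\|\sum y^i\|^2\leq2\sum\|y^i\|^2$. Hence bounded block sequences are weakly null, and the decomposition is shrinking. Therefore $X^{**}$ is the space of sequences with $\sup_N\|P_Nx\|<+\infty$, which is $\widehat X$, and on bounded sets weak$^*$ convergence is coordinatewise convergence.

For $a\in\ell^1$ define $v(a)\in X^{**}$ by $v(a)_n=(a_1,\dots,a_n,0,\dots)$. Then $\|v(a)\|\leq\|a\|_1$ and $X^{**}=X+v(\ell^1)$, so $X^{**}$ is separable. Note also that
\begin{equation}\label{null}
v(e_j)\to0\quad\text{weak}^*\text{ as }j\to\infty.
\end{equation}

\emph{The set.} Let $U_jx=(x_j(j),x_{j+1}(j),\dots)\in c_0$ and
$$C=\Big\{x\in X:\sum_{j\geq1}m(U_jx)\leq1\Big\}.$$
This set is closed and convex, and it is stable under adding coordinatewise nonpositive elements of $X$. Taking coordinatewise positive or negative parts does not increase the norm, so $C-C=X$. For $\|a\|_1\leq1$ all the points $P_Nv(a)$ lie in $C$, so $v(a)\in\widetilde C$. Thus $E(C)=X^{**}$.

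\emph{The bifunction.} For $x,y\in C$ put
$$F(x,y)=\sum_{j\geq1}2^{-j}H(2^jU_jx,2^jU_jy).$$
By Lemma \ref{game}(i), $F(x,y)$ equals $\sum_jm(U_jy)-\sum_jm(U_jx)$ plus a uniformly convergent series of continuous functions. So $F$ is real-valued and lower semicontinuous in $y$. Being skew and convex in $y$, it is admissible.

Suppose that $x^*\in A^F(x)$ and fix $j$. For $N\geq j$ the point $y^N=x-2^{-j}P_Nv(e_j)$ lies in $C$, and $U_iy^N=U_ix$ for $i\neq j$. The sequence $2^jU_jy^N$ is obtained from $2^jU_jx$ by subtracting $1$ from its first $N-j+1$ terms. By Lemma \ref{game}(ii),
$$-2^{-j}\ip{x^*}{v(e_j)}=\lim_N\ip{x^*}{y^N-x}\leq\limsup_NF(x,y^N)\leq-2^{-j-1}.$$
Thus $\ip{x^*}{v(e_j)}\geq1/2$ for every $j$, contradicting \eqref{null}.
\end{proof}

\begin{remark}
In this space $E(C)=E(X)$, and all admissible bifunctions on $X$ are maximal monotone by \cite{BG}. So no property of the cone $E(C)$ alone can be both necessary and sufficient for exact maximality.
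\end{remark}

\begin{remark}
The closedness of $E(C)$ cannot be omitted from the last assertion of Theorem \ref{poly}. Write $x\in c_0(\N\times\N)$ as a sequence of rows $x^j\in c_0$, let $r_j=2^{-j^2}$, and take
$$C=\{x:\|x^j\|\leq r_j\ \forall j\},\qquad F(x,y)=\sum_{j\geq1}2^{-j}H(3x^j/r_j,3y^j/r_j).$$
The series converges uniformly, so $F$ is skew and admissible. Since $C=-C$, the cone $E(C)$ is a linear subspace. Given $x\in C$, form $y$ by replacing sufficiently many initial terms of $x^j$ by $-r_j$. Then $\|y-x\|\leq2r_j$, and $F(x,y)\leq-2^{-j-2}$ by Lemma \ref{game}(ii). Hence $x^*\in A^F_\eps(x)$ with $\eps=2^{-j-3}$ forces $\|x^*\|\geq2^{j^2-j-4}$. In particular $\gr A^F=\emptyset$. As $\cone(C)$ is a linear subspace, the strong quasi relative interior in \cite[Theorems 7 and 9]{BG} cannot be replaced by the intrinsic core either.
\end{remark}

\begin{remark}
We have not characterized the sets on which all admissible bifunctions are maximal monotone. We do not know whether Theorem \ref{nec} holds without separability, or whether one can always take $p=0$ in Theorem \ref{poly}.
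\end{remark}

\end{document}
```

Two typos in Step 4 need fixing before compiling: `\k\kappa` should be `\kappa`, and `\m\mapsto` should be `\mapsto`.
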